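# Error Correction in Exact Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact graph learning returns a graph that contradicts as few conditional independence tests as possible. In experiments, the separations of this graph are often more accurate than the tests themselves. We ask how many errors survive, and we answer this for directed (acyclic) graphs, (acyclic) directed mixed graphs, and chain graphs. Suppose that all tests on $d$ nodes with conditioning sets of size at most $k$ are used and that each errs with probability at most $p<1/2$. Errors are independent for each conditioning set, but arbitrarily dependent across conditioning sets. We prove that the worst-case fraction of wrong separations in the output is of order $1/(k+1)+\log d/d$. Without bidirected edges, a constrained objective achieves $O(\log^2 d/d)$ already for $k=1$. With bidirected edges and fixed $k$, no method achieves a vanishing fraction. If all errors are independent and all conditioning sets are used, exact learning is minimax rate-optimal. It then leaves $\Theta(d\log d\log\log d)$ errors for directed acyclic graphs and chain graphs, and $\Theta(d^2)$ errors when cycles or bidirected edges are allowed.

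## 1 Introduction

A graph on $d$ nodes is described by $O(d^2)$ bits, yet it determines exponentially many separation statements. Exact constraint-based methods use this redundancy. They run a large collection of conditional independence tests and find a graph that agrees with as many decisions as possible (Hyttinen et al., 2014; Eberhardt et al., 2025).

Kook and Mogensen (2026) give such a method, GLIP, for directed acyclic graphs (DAGs), directed graphs (DGs), acyclic directed mixed graphs (ADMGs), directed mixed graphs (DMGs), and chain graphs (CGs). It also covers *weak* learning, which uses only conditioning sets of size at most $k$. Like earlier authors, they observe that the learned graph tends to be closer to the truth than its input. They call this an error-correcting property and suggest implicit regularization as an explanation. In this paper, we determine how strong the property is.

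### 1.1 How many errors survive?

The triangle inequality shows only that the output has at most twice as many errors as the input. Counting tests does not settle the question either, because tests computed from one sample may repeat the same mistake.

**Example 1 (Persistent errors).** Apply partial correlation tests at level $p$ to $n$ observations of $d$ independent Gaussian variables. By the delta method, $\sqrt n\,\hat\rho_{ij\cdot C}=\sqrt n\,\hat\rho_{ij}+o_P(1)$, and the variables $\sqrt n\,\hat\rho_{ij}$ are asymptotically independent and standard normal. In the limit, each pair $\{i,j\}$ has one Bernoulli($p$) variable $\xi_{ij}$, and *all* tests of that pair are wrong if $\xi_{ij}=1$. We call such errors *persistent*.

In this example, larger conditioning sets bring no new information. Nevertheless, we will see that exact learning leaves a constant fraction of errors for fixed $k$, and a vanishing fraction when $k$ grows.

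### 1.2 Related work

Existing theory concerns exact recovery. Faller and Janzing (2026) study redundant tests as an error-correcting code. They stress that test errors are dependent, and they note that one error can make a wrong DAG fit perfectly. Harviainen et al. (2026) study how many adversarial errors a given graph tolerates. Mogensen and Kook (2026) simulate independent errors for time series graphs and prove recovery below half the minimum distance between models. As this distance can be one, these results do not bound the worst-case error when a constant fraction of the tests is wrong. We know of no earlier rates for that setting.

We borrow several ideas. Theorem 1 is in the spirit of the sampling lemma of Karger et al. (1995), and we combine it with an Occam bound (Blumer et al., 1987). For disjoint unions of cliques with persistent errors, our problem is noisy correlation clustering (Mathieu and Schudy, 2010), and our $\log d/d$ lower bound adapts the known barrier at logarithmic cluster size (Chen and Xu, 2016). Textor et al. (2015) describe marginal dependence in DAGs by cliques of descendants.

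### 1.3 Our contributions

Our main tool shows that connection given a random conditioning set is close to a union of cliques with a short description (Theorem 1). It yields the order of the worst-case error of exact learning for all five classes and all $k$ (Theorem 2). The upper bound extends to partial correlation tests that share one large sample (Corollary 1). We then show when another objective does better (Theorem 3), and we find the minimax rates for independent errors (Theorem 4).

Section 2 formulates the problem, Section 3 contains the graphical results, and Section 4 contains the rates. All proofs are in Appendix A.

## 2 Graph learning as decoding

Fix one of the five classes of graphs on $[d]=\{1,\dots,d\}$, and let $0\le k\le d-2$. We use $d$- or $m$-separation in directed (mixed) graphs and the LWF interpretation of CGs.

A *test* is a triple $t=(i,j,C)$ with an unordered pair $\{i,j\}$ and a set $C\subseteq[d]\setminus\{i,j\}$ of size at most $k$. There are $B=\sum_{s\le k}\binom{d-2}{s}$ tests per pair and $N=\binom d2B$ tests in total. Let $z^H_t=1$ if $i$ and $j$ are connected given $C$ in $H$, and $z^H_t=0$ otherwise. Let $y_t=1$ if test $t$ rejects independence, and $y_t=0$ otherwise. Define
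$$
L(H)=\sum_t|z^H_t-y_t|,\qquad \Delta(G,H)=\sum_t|z^G_t-z^H_t|.
$$
*Exact learning* returns a minimizer $\hat G$ of $L$ over the class. This is the unit-weight objective of GLIP. Our results hold however ties are broken.

Let $G$ be the true graph, and let $e_t=|y_t-z^G_t|$. Fix $p\in(0,1/2)$ and put $\gamma=1/2-p$.

**Definition 1 (Error models).** The errors are *setwise independent* if $P(e_t=1)\le p$ for all $t$ and, for each $C$, the errors of the tests with conditioning set $C$ are mutually independent. They are *independent* if, in addition, all $N$ errors are mutually independent.

Persistent errors are setwise independent. A *learner* is any possibly randomized map from $y$ to an estimate of $z^G$ in $\{0,1\}^N$. Its *risk* is the supremum of its expected number of wrong entries, over all $G$ in the class and all error distributions in the model. Logarithms are natural unless a base is shown. Implicit constants depend only on $p$, and asymptotic statements are for sufficiently large $d$.

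## 3 Connection given a random set

### 3.1 Preliminaries

In a DMG, we replace each edge $i\leftrightarrow j$ by $i\leftarrow h\to j$, where $h$ is a new hidden node. This preserves all separations on $[d]$. It therefore suffices to consider a DG or a CG on a node set $V\supseteq[d]$.

A path is *descending* if each edge is undirected or points forward. Let $\mathrm{an}(S)$ be the set of nodes with a descending path, possibly trivial, to $S$. A *unit* is a chain component of a CG or a single node of a DG, and $\tau(v)$ is the unit of $v$. Let $\mathrm{bd}(\tau)$ be the set of nodes with an arrow into $\tau$.

The undirected graph $M_\tau$ on $\tau\cup\mathrm{bd}(\tau)$ consists of the edges within $\tau$, the edges into $\tau$, and a complete graph on $\mathrm{bd}(\tau)$. The moral graph of $\mathrm{an}(S)$ is
$$
M(S)=\bigcup_{\tau\subseteq \mathrm{an}(S)}M_\tau .
$$
Nodes $i$ and $j$ are connected given $C$ if and only if they lie in the same component of $M(C\cup\{i,j\})-C$. See Lauritzen et al. (1990) for DAGs, Spirtes (1995) for DGs, and Frydenberg (1990) for CGs. We write $S+i$ and $S-i$ for adding and removing an element.

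### 3.2 Blocks and exceptional tests

**Definition 2.** The *blocks* of $C$ are the components of $M(C)-C$. For $i\in[d]\setminus C$, let $R_C(i)$ be the component of $i$ in $M(C+i)-C$. We say that $i$ is *attached* to a block $Q$ if $Q\subseteq R_C(i)$. We let $K_Q$ be the set of nodes attached to $Q$.

**Lemma 1.** *Nodes $i$ and $j$ are connected given $C$ if and only if they are attached to a common block of $C$ or $\mathrm{an}(i)\cap\mathrm{an}(j)\not\subseteq\mathrm{an}(C)$.*

A test $(i,j,C)$ is *exceptional* if $i$ and $j$ are connected given $C$ but are not attached to a common block.

**Example 2.** Consider the DAG with edges $1\to2\leftarrow3\to4$ and $5\to6$, and let $C=\{2\}$. The only block is $Q=\{1,3\}$, and $K_Q=\{1,3,4\}$. The test $(5,6,C)$ is exceptional.

**Theorem 1 (Random conditioning sets).** *Consider any graph in the five classes, and let $0\le s\le d-2$.*

*(i) At most a fraction $2/(s+1)$ of the triples $(i,j,C)$ with $|C|=s$ are exceptional.*

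*(ii) The average of $\sum_Q|K_Q|$ over all $C$ of size $s$ is at most $7d$.*

The marginal connections of a DAG can require order $d^2$ bits to describe. Given a random set, $O(d\log d)$ bits suffice on average for all but the exceptional pairs.

## 4 Error rates

### 4.1 Setwise independent errors

**Theorem 2 (Exact learning).** *Assume setwise independent errors. For each of the five classes and every $k$, the risk of exact learning is*
$$
\Theta\Big(N\Big(\frac1{k+1}+\frac{\log d}{d}\Big)\Big).
$$
*More precisely:*

*(i) For every true graph $G$,*
$$
\frac{E\,\Delta(G,\hat G)}{N}\le\frac{12}{\gamma(k+1)}+\frac{32\log(4d)}{\gamma^2(d-1)}. \tag{1}
$$

*(ii) Every learner has risk $\Omega(N\log d/d)$.*

*(iii) Exact learning has risk $\Omega(N/(k+1))$.*

The surviving fraction thus tends to zero exactly when $k\to\infty$, and exact learning is minimax rate-optimal for $k\ge d/\log d$. When $k$ is small compared with $d$, the lower bound (iii) is attained in Example 1.

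Tests computed from one sample can also be dependent within a conditioning set. The upper bound tolerates this in the Gaussian case.

**Corollary 1 (Partial correlation tests).** *Let $N(0,\Sigma)$ be Markov and faithful to $G$, and let $\chi$ be the condition number of $\Sigma$. Apply all partial correlation tests at level $p$ to the same $n$ observations. Then $\limsup_{n\to\infty}E\,\Delta(G,\hat G)/N$ is at most the right-hand side of (1) with its second term multiplied by $\chi^2$.*

### 4.2 A better objective for weak learning

Let $k\ge1$ and $h=1+\lceil18\gamma^{-2}\log d\rceil$. Call $H$ *admissible* if, for every node $v$ and every $X\subseteq[d]-v$ of size $h$, it disagrees with $y$ on at most a fraction $p+\gamma/3$ of the tests $(i,j,\{v\})$ with $i,j\in X$. *Constrained learning* minimizes $L$ over the admissible graphs, and returns any graph if there are none.

**Theorem 3 (Removing the term $1/(k+1)$).** *Assume setwise independent errors.*

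*(i) For DAGs, CGs, and DGs, and every $k\ge1$, constrained learning has risk $O(N\log^2d/d)$.*

*(ii) For ADMGs and DMGs, and fixed $k$, every sequence of learners satisfies*
$$
\liminf_{d\to\infty}\ \frac{\mathrm{risk}}{N}\ \ge\ c\,\frac{k!}{(k+2)^{k+2}},
$$
*where $c>0$ depends only on $p$.*

For DAGs with $k=1$, the usual objective is therefore suboptimal by a factor of order at least $d/\log^2 d$.

### 4.3 Independent errors

**Theorem 4 (Minimax rates).** *Assume independent errors. The risk of exact learning and the smallest risk of any learner are both of the following order.*

| Conditioning sets | Class | Wrong separations |
|---|---|---|
| $k=d-2$ | DAGs, CGs | $d\log d\,\log\log d$ |
| $k=d-2$ | DGs, ADMGs, DMGs | $d^2$ |
| $k\le d/2$ | all five classes | $d^2$ |

For comparison, when $k=d-2$ the input may contain $p\binom d22^{d-2}$ errors on average.

## 5 Discussion

### 5.1 Theoretical aspects

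There are two mechanisms behind error correction. With independent errors, there are too few graphs to fit the noise. With setwise independent errors this argument fails, but Theorem 1 shows that a graph has little freedom at a typical conditioning set.

Two gaps remain for the best learner under setwise independence. Without bidirected edges, Theorems 2(ii) and 3(i) differ by a factor $\log d$. With bidirected edges and fixed $k$, we have located the limiting error fraction only between $e^{-O(k)}$ and $O(1/k)$.

### 5.2 Practical aspects

Optimality need not be certified. By (2) below, stopping a solver at an absolute optimality gap $b$ adds at most $b/(\gamma N)$ to (1). Likewise, changing $b$ further decisions arbitrarily, for instance through unfaithfulness, adds at most $2b/(\gamma N)$.

The admissibility constraints are linear in the separation variables of GLIP, although there are $d^{O(\log d)}$ of them. Our constants are not optimized, and they give no useful numerical guarantee at the graph sizes that current solvers handle.

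## References

- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.
- W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.
- Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.
- F. Eberhardt, N. Kaynar, and A. Siddiq. Discovering causal models with optimization: Confounders, cycles, and instrument validity. *Management Science*, 2025.
- P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. *AISTATS*, 2026. arXiv:2502.08531.
- M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 1990.
- J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
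- A. Hyttinen, F. Eberhardt, and M. Järvisalo. Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*, 2014.
- D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 1995.
- L. Kook and S. W. Mogensen. Exact graph learning via integer programming. arXiv:2601.20589, 2026.
- S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 1990.
- C. Mathieu and W. Schudy. Correlation clustering with noisy input. *SODA*, 2010.
- S. W. Mogensen and L. Kook. Exact learning of time series graphs via integer programming. arXiv:2612.26653, 2026.
- P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.
- J. Textor, A. Idelberger, and M. Liśkiewicz. Learning from pairwise marginal independencies. *UAI*, 2015.
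- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $A=\mathrm{an}(C)$. A descending path that starts outside $A$ stays outside $A$. Hence $R_C(i)$ is the union of $\mathrm{an}(i)\setminus A$ and the blocks to which $i$ is attached. The stated condition is therefore equivalent to $R_C(i)\cap R_C(j)\ne\emptyset$, and this implies connection.

Suppose instead that the two sets are disjoint. Consider an edge of $M(C\cup\{i,j\})-C$ that is not in $M(C+i)$. It belongs to $M_\tau$ for a unit $\tau\subseteq\mathrm{an}(j)\setminus A$, so both its ends lie in $R_C(j)$. Thus no edge leaves $R_C(i)$, and $i$ and $j$ are separated. ∎

### A.2 Proof of Theorem 1

For $S\subseteq[d]$ and $x\in V$, let $S(x)=\{c\in S:x\in\mathrm{an}(c)\}$. Call $c\in S$ a *sink* if $S(c)=\{c\}$. For a sink $c$, put $D_c=\{x:S(x)=\{c\}\}$. This set is a union of units, it meets $S$ only in $c$, and descending paths from $D_c$ to $c$ stay in $D_c$.

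We use the following observation twice.

> $(*)$ Let $c$ be a sink. All nodes outside $D_c$ that have a descending path to $c$ meeting $S$ only in $c$ lie in one component of $M(\{c\})-S$.

Indeed, each such path first enters $\tau(c)$ from $\mathrm{bd}(\tau(c))$, which is complete in $M(\{c\})$.

**(i)** Fix $S$ with $|S|=s+2$. It suffices to show that at most $|S|$ of the $\binom{s+2}2$ triples $(i,j,S\setminus\{i,j\})$ are exceptional.

By Lemma 1, an exceptional pair $\{i,j\}$ has a witness $x$ with $S(x)=\{i,j\}$. If $i$ is not a sink, then $S(i)=\{i,j\}$, so $i$ determines the pair. It remains to show that the exceptional pairs of sinks form a forest.

Suppose that $i_0,\dots,i_l$ is a cycle of such pairs, where $l\ge2$. For $1\le a\le l$, let $x_a$ be a witness for $\{i_{a-1},i_a\}$. Since both nodes are sinks, a descending path from $x_a$ to either of them meets $S$ only at its end. Put $C=S\setminus\{i_0,i_l\}$. Applying $(*)$ at $i_1,\dots,i_{l-1}$ shows that $x_1,\dots,x_l$ lie in one block of $C$. The descending paths from $x_1$ to $i_0$ and from $x_l$ to $i_l$ attach both $i_0$ and $i_l$ to this block. Hence $\{i_0,i_l\}$ is not exceptional, a contradiction.

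**(ii)** Choose a spanning tree in each unit, and let $\deg(c)$ be the degree of $c$ in its tree. The average of $\deg(c)$ over $[d]$ is at most 2.

Fix $S$ with $|S|=s+1$. For $i\in S$, let $a(i)$ be the number of blocks of $S-i$ to which $i$ is attached. We show that
$$
\sum_{i\in S}a(i)\le|S|+2\sum_{c\in S}(1+\deg(c)).
$$
Averaging over $S$ then shows that a node outside a random $C$ is attached to at most 7 blocks on average, which proves (ii).

If $i$ is not a sink, then $M(S)=M(S-i)$ and $a(i)=1$. To treat the sinks, let $A_0=\{x:|S(x)|\ge2\}$ and note that $\mathrm{an}(A_0)=A_0$. For a sink $i$, let $P_i$ be the set of nodes in $A_0\setminus S$ with an arrow into $D_i$. Form a graph $\Gamma$ from $M(A_0)-S$ by adding each sink $i$ and joining it to $P_i$.

We *mark* all sinks. For each non-sink $c\in S$, we also mark its tree neighbors outside $S$ and one node of $\mathrm{bd}(\tau(c))\setminus S$, if there is one. At most $\sum_{c\in S}(1+\deg(c))$ nodes are marked. Each sink $i$ has the following three properties.

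1. *Every block of $S-i$ to which $i$ is attached meets $P_i$.* Such a block contains an end of an edge of $M_\tau$ for some $\tau\subseteq D_i$. This end is outside $D_i$, so it lies in $\mathrm{bd}(\tau)$ and hence in $P_i$.

2. *Nodes of $P_i$ in the same component of $\Gamma-i$ lie in the same block of $S-i$.* We have $M(A_0)\subseteq M(S-i)$. By $(*)$, a passage through another sink $j$ can be replaced by a path in $M(\{j\})-S$.

3. *Every component of $\Gamma-i$ that meets $P_i$ contains a marked node.* Take a descending path from $x\in P_i$ to $S-i$ whose undirected edges are tree edges. It avoids $D_i$. Stop it at its first node that is a non-sink in $S$ or lies in some $D_j$. In the second case, the component of $x$ contains $j$. In the first case, call the node $c$. The preceding node is a tree neighbor of $c$ or lies in $\mathrm{bd}(\tau(c))\setminus S$, which is complete in $\Gamma$.

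Let $F\subseteq\Gamma$ be a minimal forest that contains all marked nodes and joins any two of them that are joined in $\Gamma$. By properties 1–3, $a(i)\le\deg_F(i)$ for every sink $i$. Unmarked nodes of $F$ have degree at least 2, while a forest has average degree below 2. The degrees of the marked nodes therefore sum to at most twice their number. This gives the claimed inequality. ∎

### A.3 A tool for lower bounds

Let $\kappa=(1-2p)\log((1-p)/p)$, the Kullback–Leibler (KL) divergence between Bernoulli($p$) and Bernoulli($1-p$). In all lower bounds, each test errs with probability exactly $p$.

**Lemma 2.** *Consider graphs $G_\theta$ and corresponding distributions $P_\theta$ of $y$, where $\theta$ has $\nu$ coordinates with $q$ possible values each. Let $T_1,\dots,T_\nu$ be disjoint sets of tests. Suppose that the restriction of $z^{G_\theta}$ to $T_\ell$ depends only on $\theta_\ell$, and that it changes in at least $\delta$ entries whenever $\theta_\ell$ changes.*

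*(a) Let $\theta$ be uniform, and obtain $\theta'$ by redrawing $\theta_\ell$. If $E\,\mathrm{KL}(P_\theta,P_{\theta'})\le\frac12\log q-\log2$ for every $\ell$, then every learner has risk at least $\nu\delta/4$.*

*(b) If $q=2$ and $\mathrm{KL}(P_\theta,P_{\theta'})\le\eta$ whenever $\theta$ and $\theta'$ differ in one coordinate, then every learner has risk at least $\nu\delta e^{-\eta}/8$.*

*Proof.* Let $\theta$ be uniform. Estimate $\theta_\ell$ by the value whose pattern on $T_\ell$ is closest to the learner's output. A wrong estimate implies at least $\delta/2$ errors on $T_\ell$.

In (a), convexity bounds the mutual information between $\theta_\ell$ and $y$, given the other coordinates, by the expected divergence. By Fano's inequality, the estimate is wrong with probability at least $1/2$. In (b), it is wrong with probability at least $e^{-\eta}/4$, because $\sum_y\min(P(y),P'(y))\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Chapter 2). ∎

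### A.4 Proof of Theorem 2

**(i)** For a set $D$ of tests, let $\Phi(D)=\sum_{t\in D}(2e_t-1+\gamma)$. If $D(H)$ is the set of tests on which $G$ and $H$ differ, then
$$
\gamma\,\Delta(G,H)=\Phi(D(H))+L(H)-L(G). \tag{2}
$$
Each summand of $\Phi$ has mean at most $-\gamma$ and a range of length 2. By Hoeffding's lemma, the following holds with $\beta=2\gamma$:
$$
E\,e^{\beta\Phi(D)}\le1\quad\text{for every fixed set } D\text{ of tests with one conditioning set.} \tag{3}
$$

For a family $\mathcal K$ of nonempty subsets of $[d]$, let $\|\mathcal K\|$ be the sum of their sizes. There are at most $(2d)^\mu$ families with $\|\mathcal K\|=\mu$, since we can list the elements and flag the last one of each set. Let $D_C(\mathcal K)$ consist of the tests $(i,j,C)$ on which $z^G$ differs from the indicator that $i$ and $j$ lie in a common member of $\mathcal K$. Define
$$
\Xi_C=\sum_{\mathcal K}(4d)^{-\|\mathcal K\|}e^{\beta\Phi(D_C(\mathcal K))}.
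$$
Then $E\,\Xi_C\le2$. Since $\log\Xi_C\le\Xi_C$, all families simultaneously satisfy
$$
\beta\,\Phi(D_C(\mathcal K))\le\|\mathcal K\|\log(4d)+\Xi_C. \tag{4}
$$

We need two counting facts. First, the map $C\mapsto C\setminus\{1,2\}$ is at most four-to-one, so there are at most $4B$ conditioning sets. Second,
$$
\sum_{s\le k}\frac1{s+1}\binom{d-2}{s}\le\frac{4B}{k+1}.
$$
To see this, write the term for $s$ as $\binom{d-1}{s+1}/(d-1)$. If $k=d-2$, sum directly. If $k<d-2$, the term for $s\le k/2$ is at most the term for $k-s$, and the terms with $s\ge k/2$ sum to at most $2B/(k+2)$.

By the second fact and Theorem 1(i), every graph has at most $8N/(k+1)$ exceptional tests. For each $C$, apply (4) to the nonempty sets $K_Q$ of $\hat G$. The union of the resulting sets $D_C(\mathcal K)$ differs from $D(\hat G)$ only in exceptional tests of $\hat G$, and each of these changes $\Phi$ by at most $3/2$. Using (2), $L(\hat G)\le L(G)$, and Theorem 1(ii), we obtain
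$$
\gamma\,\Delta(G,\hat G)\le\frac{12N}{k+1}+\frac1\beta\sum_C\big(7d\log(4d)+\Xi_C\big).
$$
Taking expectations requires no assumption across conditioning sets, and gives
$$
\frac{E\,\Delta(G,\hat G)}N\le\frac{12}{\gamma(k+1)}+\frac{64\log(4d)}{\gamma\beta(d-1)}. \tag{5}
$$
With $\beta=2\gamma$, this is (1).

**(ii)** Use persistent errors. Let $w=\lfloor\log d/(24\kappa)\rfloor$, and fix $q=\lfloor d/(2w)\rfloor$ disjoint groups of $w$ *anchor* nodes. Each of $\nu=\lfloor d/2\rfloor$ further nodes $\ell$ joins the group $\theta_\ell$. Let $G_\theta$ be a complete DAG on each group, with the remaining nodes isolated. Two nodes are then connected, given any set, exactly when they are in the same group.

Let $T_\ell$ contain the tests between $\ell$ and the anchors, so that $\delta=2wB$. The data amount to one noisy bit per pair. Redrawing $\theta_\ell$ changes at most $2(w+\nu/q)\le6w$ pairs in expectation, so the expected divergence is at most $\frac14\log d$. Lemma 2(a) applies for large $d$ and gives risk at least $\nu wB/2=\Omega(N\log d/d)$.

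**(iii)** Let $r=\lceil2/p\rceil$ and $w=\lfloor(d-2)/((r+1)^2(k+1))\rfloor$. If $w=0$, then $1/(k+1)=O(1/d)$ and the claim follows from (ii).

Otherwise, let $G$ be empty and let the errors be persistent. Form $\lfloor d/((r+1)w)\rfloor$ disjoint groups, each consisting of a set $U$ of size $rw$ and a set $W$ of size $w$. Define a DAG $H$ by drawing $u\to v$ whenever $u\in U$ and $v\in W$ are in the same group and $\xi_{uv}=1$.

In each group, the edges of $H$ reduce the loss by $prw^2B\ge2w^2B$ in expectation. Pairs within $W$ increase it by at most $w^2B/2$. Any other nonadjacent pair in the group is connected only if $C$ meets $W$, which happens for at most a fraction $kw/(d-2)$ of its tests. These pairs increase the loss by at most
$$
\frac{(r+1)^2w^2}{2}\cdot\frac{kw}{d-2}\,B\le \frac{w^2B}{2}.
$$
By the triangle inequality and optimality, $\Delta(G,\hat G)\ge L(G)-L(\hat G)\ge L(G)-L(H)$. The expectation of the last expression is $\Omega(dwB)=\Omega(N/(k+1))$. ∎

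### A.5 Proof of Corollary 1

Tests of connected triples reject with probability tending to one. For a given $C$, let $\epsilon_i$ be the standardized population residual of variable $i$ after regression on the variables in $C$. For a separated triple, $\sqrt n\,\hat\rho_{ij\cdot C}$ equals $\sqrt n$ times the sample mean of $\epsilon_i\epsilon_j$, up to $o_P(1)$. These statistics converge jointly to a Gaussian vector $(Z_t)$ with standard marginals. Thus $y$ converges in distribution. As it takes finitely many values, it suffices to treat the limit.

Fix $C$, and let $R$ be the correlation matrix of the residuals. The eigenvalues of a Schur complement of $\Sigma$ lie between the extreme eigenvalues of $\Sigma$, so $\|R\|\le\chi$. For a symmetric matrix $A$ supported on the pairs separated by $C$,
$$
\mathrm{Var}\Big(\sum_{i<j}A_{ij}Z_{ijC}\Big)=\tfrac12\mathrm{tr}(ARAR)\le\chi^2\sum_{i<j}A_{ij}^2.
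$$

Chen et al. (2015, Theorem 1) show that a centered Gaussian vector with unit variances and covariance at most $\lambda I$ satisfies
$$
E\prod_tf_t(Z_t)\le\prod_t\big(E\,f_t(Z_t)^\lambda\big)^{1/\lambda}
$$
for nonnegative measurable functions $f_t$. Take $\lambda=\chi^2$ and $f_t=\exp(2\gamma(2e_t-1+\gamma)/\chi^2)$. Each factor on the right is at most 1, and connected triples contribute constants below 1. Hence (3) holds with $\beta=2\gamma/\chi^2$. The proof of (5) used no other property of the errors. ∎

### A.6 Proof of Theorem 3

**(i)** There are no hidden nodes in these classes. Write $\mathrm{de}(x)=\{v:x\in\mathrm{an}(v)\}$. Group the nodes of a graph by mutual reachability along descending paths. In each group that cannot be reached from outside, call the smallest node a *root*. The *root table* lists, for each $v$, the set $\rho(v)$ of roots in $\mathrm{an}(v)$. For every non-root $x$, choose $\pi(x)$ with $\pi(x)\to x$ or $\pi(x)-x$, such that iterating $\pi$ leads to a root.

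*Step 1: Given the root table, all connections have a short description.* We claim that the pairs connected given $C$ are exactly those contained in one of the following sets:

- $K_Q$ for a block $Q$;
- $\mathrm{de}(x)$ for a non-root $x\notin\mathrm{an}(C)$ with $\pi(x)\in C$;
- $\mathrm{de}(x)$ for a root $x\notin\mathrm{an}(C)$.

Such pairs are connected by Lemma 1. Conversely, let $x\in(\mathrm{an}(i)\cap\mathrm{an}(j))\setminus\mathrm{an}(C)$. Replace $x$ by $\pi(x)$ until $x$ is a root or $\pi(x)\in\mathrm{an}(C)$. If $\pi(x)\in\mathrm{an}(C)\setminus C$, then $i$ and $j$ are both attached to the block of $\pi(x)$. Otherwise, they lie in a set of the second or third kind. This proves the claim.

The root table and $C$ determine the sets of the third kind. For the second kind, let $C$ be uniform of size $s\ge1$. A node $x$ can contribute only if $\pi(x)\notin\mathrm{de}(x)$. With $a=|\mathrm{de}(x)|/(d-1)$, its expected contribution to the total size is at most
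$$
|\mathrm{de}(x)|\,\frac sd\,(1-a)^{s-1}\le sa(1-a)^{s-1}\le1.
$$
By Theorem 1(ii), the sets of the first two kinds have average total size at most $8d$.

*Step 2: Admissible graphs have few root tables.* Two roots other than $v$ are connected given $\{v\}$ if and only if both belong to $\rho(v)$. If both do, their descending paths to $v$ reach the complete set $\mathrm{bd}(\tau(v))$. If a root $x$ does not, then $\mathrm{an}(x)$ is a separate component of the relevant moral graph.

For each $v$ and $X$ in the definition of admissibility, consider the averages of $e_t$ and of $y_t$ over the $\binom h2$ corresponding tests. Let $\mathcal E$ be the event that, for all $v$ and $X$, the first average is at most $p+\gamma/3$ and the second is within $\gamma/3$ of its mean. By Hoeffding's inequality,
$$
P(\mathcal E^c)\le3d^{h+1}e^{-\gamma^2h(h-1)/9}\le3/d.
$$

Call a root table *compatible* if the following holds for every $v$ and every set $X$ of $h$ roots other than $v$. The corresponding average of $Ey_t$ is above $1/2$ if $X\subseteq\rho(v)$, and it is below $1/2$ if $X\cap\rho(v)=\emptyset$. This notion is not random. On $\mathcal E$, the graph $G$ is admissible, and every admissible graph has a compatible table because $p+2\gamma/3<1/2$.

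Two compatible tables $\rho$ and $\rho'$ with the same roots satisfy $|\rho(v)\setminus\rho'(v)|\le h$ for all $v$. Otherwise, some average would lie both above and below $1/2$. Hence there are at most $J=2^d(d+1)^{2hd}$ compatible tables.

*Step 3: The error bound.* Repeat the proof of Theorem 2(i) with one change. In the definition of $D_C(\mathcal K)$, add the sets of the third kind determined by a compatible table, and average $\Xi_C$ over all compatible tables. We still have $E\,\Xi_C\le2$, and (4) holds with an additional term $\log J$. By Step 1, no exceptional tests remain.

On $\mathcal E$, the output has loss at most $L(G)$, so (2) gives
$$
2\gamma^2\Delta\le\sum_C\big(8d\log(4d)+\log J+\Xi_C\big).
$$
Since $\log J=O(d\log^2d)$, the risk is at most $O(Bd\log^2d)+3N/d=O(N\log^2d/d)$.

**(ii)** Let $n=\lfloor d/(k+2)\rfloor$. Take sets $U$ and $W$ of size $n$, and $k$ directed paths with $n$ nodes each, all disjoint. The first node of each path is a parent of all of $U$, and its last node is a parent of all of $W$. For $u\in U$ and $v\in W$, add $u\leftrightarrow v$ if $\theta_{uv}=1$. The remaining nodes are isolated.

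Suppose that $C$ misses one of the paths. In a connecting walk, each edge $u\leftrightarrow v$ can be replaced by the walk $u\leftarrow\cdot\to\cdots\to v$ along that path. No test with this $C$ therefore depends on $\theta$.

Otherwise, $C$ consists of exactly one node from each path. Nodes of $U\cup W$ have no children, so they cannot be interior nodes of a connecting path. It follows that $z_{uvC}=\theta_{uv}$ and that no other test with this $C$ depends on $\theta$.

For each pair $(u,v)$, let these $n^k$ tests share one error variable, and let all errors be otherwise independent. This distribution is setwise independent. Lemma 2(b) applies with $\nu=n^2$, $\delta=n^k$, and $\eta=\kappa$. Since $N\sim d^{k+2}/(2\,k!)$, the claim holds with $c=e^{-\kappa}/4$. ∎

### A.7 Proof of Theorem 4

**Upper bounds.** By Hoeffding's inequality, every fixed $H$ satisfies
$$
P\big(L(H)\le L(G)\big)\le e^{-2\gamma^2\Delta(G,H)}. \tag{6}
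$$
Each class has at most $8^{\binom d2}$ graphs, so a union bound gives $E\,\Delta(G,\hat G)=O(d^2)$ for every $k$.

Now let $k=d-2$ and consider CGs, which include DAGs. Order the chain components so that arrows point forward. Let $P_j$ be the set of nodes other than $j$ in the component of $j$ or in earlier components. Let $X_j\subseteq P_j$ be those not adjacent to $j$.

The neighbors of $j$ in $M(P_j+j)$ are exactly $P_j\setminus X_j$. Hence $j$ is separated from $i\in X_j$ by each of the $2^{|X_j|-1}$ sets $C$ with $P_j\setminus X_j\subseteq C\subseteq P_j-i$. For every integer $w\ge1$, all but $dw$ nonadjacent pairs therefore have at least $2^w$ separating sets.

Apply this to both $G$ and $H$. If $\Delta(G,H)=b$, their adjacencies differ in at most $2dw+b2^{-w}$ pairs. A CG is determined by its adjacencies and the ordered partition into chain components. The number of such $H$ is thus at most
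$$
d^d\,d^{\,2(2dw+b2^{-w})}.
$$
Choose $w=\lceil\log_2(2\gamma^{-2}\log d)\rceil$. Then (6) gives
$$
P\big(\Delta(G,\hat G)=b\big)\le\exp\big((4w+1)d\log d-\gamma^2b\big),
$$
so $E\,\Delta(G,\hat G)=O(d\log d\log\log d)$.

**Lower bound for DAGs and CGs, $k=d-2$.** Let $n=\lfloor(d-1)/3\rfloor$ and $m=\lfloor\log_2(\log d/(4\kappa))\rfloor$. Start from a complete DAG whose last $n$ nodes are $v_1,\dots,v_n$. Let $U$ be the set of the other nodes. Choose disjoint sets $U_0,U_1\subseteq U$ of size $n$ that avoid the last node of $U$. For each $\ell$, let $\theta_\ell$ be an $m$-element subset of $U_{\ell\bmod2}$, and delete the edges from $\theta_\ell$ to $v_\ell$.

The only nonadjacent pairs are $\{u,v_\ell\}$ with $u\in\theta_\ell$. If $C$ contains some $v_a$ with $a>\ell$, their common child $v_{\ell+1}$ connects them. Otherwise, the relevant moral graph is complete on $U\cup\{v_1,\dots,v_\ell\}$, apart from the edges between $v_\ell$ and $\theta_\ell$. The separating sets therefore consist of the parents of $v_\ell$ together with any subset of $\theta_\ell-u$.

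Let $T_\ell$ contain the tests between $v_\ell$ and $U$. Each value of $\theta_\ell$ gives $m2^{m-1}$ separations in $T_\ell$, and two distinct values share at most $(m-1)2^{m-2}$ of them. Thus we may take $\delta=m2^{m-1}$. Changing one coordinate gives divergence at most $\kappa m2^m\le\frac m4\log d$, whereas $\log q\ge m\log(n/m)$. Lemma 2(a) applies for large $d$ and gives risk at least $nm2^{m-3}=\Omega(d\log d\log\log d)$.

**Lower bound for ADMGs and DMGs, $k=d-2$.** Take nodes $u_a$ and $v_a$ for $a\le\lfloor d/2\rfloor$. Draw $u_a\to v_a$ for all $a$ and $u_a\leftrightarrow v_b$ for all $a\ne b$. Add $v_a\leftrightarrow v_b$ if $\theta_{ab}=1$.

The nodes $u_a$ and $u_b$ are connected exactly when $C$ contains a $v$-node, regardless of $\theta$. A set separating $v_a$ and $v_b$ must contain $u_a$ and $u_b$. It must also avoid $u_c$ and $v_c$ for all $c\ne a,b$, because of the path $v_a\leftrightarrow u_c\leftrightarrow v_b$. The set $\{u_a,u_b\}$ separates them exactly when $\theta_{ab}=0$.

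Each coordinate therefore affects one test, or two tests if $d$ is odd and the remaining node is isolated. Lemma 2(b) with $\eta=2\kappa$ gives risk $\Omega(d^2)$.

**Lower bound for DGs, $k=d-2$.** Let $n=\lfloor d/4\rfloor$, $\lambda=\lceil\log_2n\rceil$, and $g=\lfloor n/(2\lambda+2)\rfloor$. We use the following disjoint node sets:

- sets $U$ and $U'$ of $n$ parentless nodes each;
- a set $I$ of $\lfloor\log_2(\log d/(120\kappa))\rfloor$ isolated nodes;
- sets $Z_1,\dots,Z_g$ of at least $2\lambda+2$ nodes each, which partition the remaining nodes.

Within each $Z_\ell$, draw all arrows in both directions. Make one node of $Z_\ell$ a child of all of $U$, and another a child of all of $U'$. Among $2\lambda$ further nodes of $Z_\ell$, give the members of $U'$ distinct $\lambda$-element sets of children. For $u\in U$, let $\theta_{\ell u}\in U'$, and let the children of $u$ among these $2\lambda$ nodes be those that are not children of $\theta_{\ell u}$. Then $M(Z_\ell)$ is complete on $U\cup U'\cup Z_\ell$, apart from the pairs $\{u,\theta_{\ell u}\}$.

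Nodes in different sets $Z_\ell$ are separated exactly when $U\cup U'\subseteq C$. A test can therefore depend on $\theta$ only if its pair lies in $U\cup U'$ and the set $Y=\{\ell:C\cap Z_\ell\ne\emptyset\}$ is nonempty. Such a test is a separation exactly when all of the following hold:

- $Z_\ell\subseteq C$ for all $\ell\in Y$;
- $U'\setminus C$ is a single node $u'$, and the pair consists of $u'$ and a member of $X=U\setminus C$;
- $\theta_{\ell u}=u'$ for all $(\ell,u)\in Y\times X$.

Fix a coordinate $(\ell,u)$ and let $\theta$ be uniform. The expected number of these separations with $(\ell,u)\in Y\times X$ is
$$
2^{|I|}\sum_{a,b\ge1}\binom{g-1}{a-1}\binom{n-1}{b-1}\,b\,n^{1-ab}
\le2^{|I|}\sum_{a,b\ge1}\frac{b}{(a-1)!\,(b-1)!}<15\cdot2^{|I|},
$$
where we used $g\le n$ and $ab-1\ge(a-1)+(b-1)$. Redrawing this coordinate thus gives expected divergence at most $30\kappa2^{|I|}\le\frac14\log d$.

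Let $T_{\ell u}$ contain the tests with pair $\{u,u'\}$, for some $u'\in U'$, and with $C\setminus I=Z_\ell\cup(U-u)\cup(U'-u')$. Such a test is a separation exactly when $\theta_{\ell u}=u'$. Lemma 2(a) applies with $q=n$, $\nu=gn=\Omega(d^2/\log d)$, and $\delta=2^{|I|+1}=\Omega(\log d)$. It gives risk $\Omega(d^2)$.

**Lower bound for $k\le d/2$.** Let $Z$ be a complete DAG on $k$ nodes, each of which is a parent of every node outside $Z$. Split the other nodes into one node $u_0$ and two sets $U$ and $W$ of nearly equal size. Make $u_0$ a parent of all of $W$. For $u\in U$ and $v\in W$, draw $u\to v$ if $\theta_{uv}=1$.

Every separating set contains $Z$, so only tests with $C=Z$ can depend on $\theta$. Given $Z$, pairs within $W+u_0$ are connected, pairs within $U+u_0$ are separated, and $z_{uvZ}=\theta_{uv}$. Each of the $\Omega(d^2)$ coordinates affects exactly one test. Since DAGs belong to all five classes, Lemma 2(b) completes the proof. ∎
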